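# Choosing the columns in low-rank updates of constraint preconditioners: matching upper and lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constraint preconditioner for a KKT system can be updated by giving new positive weights to a few columns of the constraint matrix in a seed Schur complement of order $m$. We study how to choose these columns. Let $\kappa_q$ be the best condition number of the preconditioned Schur complement attainable with $q<m$ columns. For every integer $t\ge2$, we compute in polynomial time an update of at most $tq$ columns with condition number $O(\kappa_q+\kappa_q^2/t)$. For each fixed $t$, this guarantee is optimal up to an absolute constant unless P = NP. With no additional columns we obtain $O(q^5\kappa_q^2)$. We also give a randomized procedure that never factorizes the new Schur complement. Given a spectral interval of ratio $K$ attained by some $q$-column update, it achieves the same tradeoff up to logarithmic factors, with $K$ in place of $\kappa_q$. In exact arithmetic, its number of matrix-vector products and preconditioner solves is polynomial in $K$ and in logarithmic terms, and is independent of $q$.

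## 1. Introduction

Interior point methods for convex quadratic programming spend most of their time on a sequence of KKT systems. Constraint preconditioners work well for these systems, but each one requires the factorization of a Schur complement. It is therefore natural to factorize one *seed* Schur complement and correct it for later systems.

Two kinds of low-rank correction are in use. The first is built from spectral or Krylov information and adds dense vectors to the preconditioner (see, e.g., [14]). The second changes the weights of a few columns of the constraint matrix $A\in\mathbb R^{m\times n}$, and so preserves the sparsity structure of the Cholesky factor. It goes back to Karmarkar [19] and was used for preconditioning in [5, 26].

Bellavia, De Simone, di Serafino and Morini [7] extended column updates to constraint preconditioners. They bound the spectrum of the preconditioned KKT matrix through the extreme eigenvalues of the preconditioned Schur complement, and they update the $q$ columns whose weights have changed by the most extreme ratios. This rule does not look at $A$, and it can be arbitrarily far from the best choice.

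In this paper we determine how close to the best choice an efficient rule can come. Let $\kappa_q$ be the best condition number attainable by assigning new positive weights to $q<m$ columns. We prove the following results.

- With $tq$ columns, $t\ge2$, condition number $O(\kappa_q+\kappa_q^2/t)$ is attainable in deterministic polynomial time. With $q$ columns, $O(q^5\kappa_q^2)$ is attainable. The constants are absolute (Theorem 3.2).
- Unless P = NP, the first guarantee is optimal up to an absolute constant for every fixed $t$ (Theorem 5.2 and Corollary 5.3). Thus a budget of $O(q)$ columns forces a squaring of the condition number in the worst case, and avoiding all loss takes order $q\kappa_q$ columns.
- If an attainable spectral interval is supplied, the tradeoff can be reached up to logarithmic factors using only products with $A$ and $A^T$ and solves with column updates of the seed (Theorem 4.2).

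The closest earlier work is by Kolla, Makarychev, Saberi and Teng [20]. They sparsify the edges added to a fixed graph and deduce an approximation, with quadratic loss, for maximizing algebraic connectivity; see [21] for a faster algorithm and [22] for NP-hardness of the exact problem. That problem involves only additions and one end of the spectrum. Ours also involves downdates, and both ends count. To the best of our knowledge, it had no approximation guarantee, and the quadratic loss was not known to be necessary for general vectors. Subset selection without a seed [4] needs at least $m$ columns, while [15, 18] optimize the weights of a prescribed correction. The techniques we borrow are credited where they are used.

Section 2 states the selection problem. Section 3 gives the deterministic algorithm, Section 4 the randomized one, and Section 5 the lower bound.

Throughout, $\|\cdot\|$ is the 2-norm, $\preceq$ is the semidefinite order, and $\langle X,Y\rangle=\operatorname{tr}(XY)$. For an index set $T$ with complement $T^c$, the vector $w_T$ agrees with $w$ on $T$ and vanishes elsewhere. All constants in $O(\cdot)$ are absolute.

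## 2. Column updates of constraint preconditioners

The KKT matrix and the updated preconditioner of [7] are

$$
\mathcal A=\begin{bmatrix}Q+\Theta^{(1)}&A^T\\A&-\Theta^{(2)}\end{bmatrix},\qquad
\mathcal P_{upd}=\begin{bmatrix}I&0\\AG^{-1}&I\end{bmatrix}
\begin{bmatrix}G&0\\0&-S_{upd}\end{bmatrix}
\begin{bmatrix}I&G^{-1}A^T\\0&I\end{bmatrix}.
$$

Here $Q\succeq0$, the matrices $\Theta^{(1)}\succ0$ and $\Theta^{(2)}\succeq0$ are diagonal, and $G=\operatorname{diag}(Q+\Theta^{(1)})$. The matrix $S_{upd}$ approximates $S=AG^{-1}A^T+\Theta^{(2)}$.

If $Q$ is diagonal, the eigenvalues of $\mathcal P_{upd}^{-1}\mathcal A$ are 1 and those of $S_{upd}^{-1}S$. More generally, if $Q+\Theta^{(1)}\prec2G$, they are bounded in terms of the extreme eigenvalues of $S_{upd}^{-1}S$ [7, Theorem 2.1]. Since $S_{upd}$ can be rescaled for free, the quantity to minimize is the ratio of these two eigenvalues.

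The term $\Theta^{(2)}$ can be absorbed by appending columns of the identity to $A$ [7, Section 3.2]. We therefore let $A=[a_1,\dots,a_n]$ have full row rank and no zero column, and write

$$
S(w)=\sum_{i=1}^n w_ia_ia_i^T,\qquad S_{seed}=S(h),\qquad S=S(g),
$$

with $h,g>0$. Let $\gamma_{\min}$ and $\gamma_{\max}$ be the extreme values of $h_i/g_i$, and put $\gamma=\gamma_{\max}/\gamma_{\min}$.

**Definition 2.1.** A *$q$-update* is a vector $w>0$ that differs from $h$ in at most $q$ entries. We set

$$
\kappa(w)=\frac{\lambda_{\max}(S(w)^{-1}S)}{\lambda_{\min}(S(w)^{-1}S)},\qquad
\kappa_q=\inf\{\kappa(w):w\text{ is a }q\text{-update}\}.
$$

*Remark.* The ratio rule admits no bound in terms of $\kappa_q$, whatever its budget $r$. Let $m=2$ and $\Omega>1$. Take a column $e_1$ with $(h_i,g_i)=(1,\Omega)$ and a column $e_2$ with weights $(1,1)$. Add $r$ copies of $e_2$ with weights $(\Omega^{-2}/r,1/r)$ and $r$ copies with these weights exchanged. Then $\kappa_1=1$. The rule changes only the added copies and leaves $\kappa(w)\ge\Omega/3$.

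The following estimate will remove the dimension from our bounds.

**Lemma 2.2.** *Let $M,W\succeq0$ and $N=M+W\succ0$. Suppose that $M$ has at most $d$ eigenvalues below $\lambda>0$. Then both $\operatorname{tr}(N^{-1}W)$ and the number of negative eigenvalues of $M-W$ are at most $d+\operatorname{tr}(W)/\lambda$.*

*Proof.* In an orthonormal eigenbasis $(x_j)$ of $N$,

$$
\operatorname{tr}(N^{-1}W)=\sum_j\frac{x_j^TWx_j}{x_j^TNx_j}.
$$

Each term is at most 1, and at most $d$ denominators are below $\lambda$. This gives the first bound.

Next, $M\succeq\lambda I$ on a subspace of codimension at most $d$, and $W\preceq\lambda I$ on a subspace of codimension at most $\operatorname{tr}(W)/\lambda$. On their intersection, $M-W\succeq0$. ∎

## 3. Building a nearly optimal update

In this section the data are rational and running times are measured in bit operations. We first find the columns whose seed weights are too large. We then compute a dense correction, damp it, and replace it by a sparse one.

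### 3.1. Sparsifying a correction

The next lemma is a variant of the subgraph sparsification theorem of [20], arranged to allow a budget with no slack. Its proof uses the barrier method of [6] with the two barriers on different spaces [8, 20] and with the weighted upper barrier of [9].

We need the following fact [6, Lemma 3.4 and the proof of Lemma 3.5]. Suppose that $\sum_ic_ic_i^T=I$, $C\succ lI$ and $\Phi_l(C):=\operatorname{tr}(C-lI)^{-1}<1$. Put $E=(C-(l+1)I)^{-1}$ and

$$
L_i=\frac{c_i^TE^2c_i}{\Phi_{l+1}(C)-\Phi_l(C)}-c_i^TEc_i .
$$

Then $\sum_iL_i\ge1-\Phi_l(C)$. Moreover, if $0<1/\sigma\le L_i$, then

$$
C+\sigma c_ic_i^T\succ(l+1)I,\qquad \Phi_{l+1}(C+\sigma c_ic_i^T)\le\Phi_l(C). \tag{3.1}
$$

**Lemma 3.1.** *Let $M\succeq0$, $y\ge0$, $W=S(y)$ and $N=M+W\succ0$. Let $D\le n+1$ be a positive integer and let $0<\rho\le1$. Suppose that $\operatorname{tr}(N^{-1}W)\le D$ and that $M-W$ has at most $(1-\rho)D$ negative eigenvalues. Then one can compute in polynomial time a vector $s\ge0$, with at most $D-1$ nonzero entries, such that*

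$$
S(s)\preceq N,\qquad M+S(s)\succeq\frac{\rho^2}{260}N .
$$

*Proof.* Use coordinates in which $N=I$. Discard the indices with $y_i=0$ and put $b_i=\sqrt{y_i}\,a_i$.

Diagonalizing $M-W$ by congruence gives a subspace $\mathcal V$, of codimension at most $(1-\rho)D$, on which $M\succeq W$. Hence $M\succeq I/2$ on $\mathcal V$. Let $\mathcal U$ be the $M$-orthogonal complement of $\mathcal V$, so that $\mathbb R^m=\mathcal U\oplus\mathcal V$.

Restrict the linear forms $b_i^T$ to $\mathcal U$, factor out their common kernel, and take $W$-orthonormal coordinates. This yields vectors $c_i\in\mathbb R^d$ with $\sum_ic_ic_i^T=I$ and $d\le(1-\rho)D$. We shall find $s$ such that

$$
S(s)\preceq I,\qquad S(s)\succeq\frac{\rho^2}{32}W\quad\text{on }\mathcal U. \tag{3.2}
$$

If $d=0$, take $s=0$. Otherwise start from $B=0$ and $C=0$. Each step adds $\sigma b_ib_i^T$ to $B$ and $\sigma c_ic_i^T$ to $C$, for one index $i$ and some $\sigma>0$. Put $\phi=1-\rho/2$. After $j$ steps, with $l=j-d/\phi$ and $u=8(D+j)/\rho$, we maintain

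$$
C\succ lI,\quad \Phi_l(C)\le\phi,\quad B\prec uI,\quad
\Psi_u(B):=\operatorname{tr}\big(W(uI-B)^{-1}\big)\le\rho/8 .
$$

These conditions hold for $j=0$. To make a step, put $u'=u+8/\rho$, $F=(u'I-B)^{-1}$ and

$$
U_i=\frac{b_i^TFWFb_i}{\Psi_u(B)-\Psi_{u'}(B)}+b_i^TFb_i .
$$

The first term is positive, because $W\succeq b_ib_i^T$. If $1/\sigma\ge U_i$, the Sherman–Morrison formula therefore gives $B+\sigma b_ib_i^T\prec u'I$ and

$$
\Psi_{u'}(B+\sigma b_ib_i^T)=\Psi_{u'}(B)+\frac{b_i^TFWFb_i}{1/\sigma-b_i^TFb_i}\le\Psi_u(B). \tag{3.3}
$$

We have $\Psi_u(B)-\Psi_{u'}(B)\ge(8/\rho)\operatorname{tr}(WF^2)$, and $W\preceq I$ gives $\operatorname{tr}(WFWF)\le\operatorname{tr}(WF^2)$. Thus $\sum_iU_i\le\rho/4$, whereas $\sum_iL_i\ge\rho/2$. Choose $i$ with $L_i\ge2U_i$, and let $1/\sigma$ be a power of two in $[U_i,2U_i]$. By (3.1) and (3.3), the four conditions are preserved.

After $D-1$ steps, $\|B\|\le16D/\rho$ and

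$$
\lambda_{\min}(C)\ge l+1/\phi\ge D-d/\phi\ge\rho D/2 .
$$

Multiplying the accumulated weights by $\rho/(16D)$ gives (3.2).

Now write $x=x_1+x_2$ with $x_1\in\mathcal U$ and $x_2\in\mathcal V$, and put

$$
e=x^T(M+S(s))x=x_1^TMx_1+x_2^TMx_2+x^TS(s)x .
$$

Then $\|x_2\|^2\le2x_2^TMx_2\le2e$. By (3.2),

$$
\frac{\rho^2}{32}\|x_1\|^2\le x_1^T(M+S(s))x_1\le x_1^TMx_1+2x^TS(s)x+2\|x_2\|^2\le4e .
$$

Hence $\|x\|^2\le(256/\rho^2+4)e$, as required.

Finally, $L_i$ and $U_i$ are rational and can be computed in the original coordinates by Gaussian elimination. Since $\|b_i\|^2/u'\le U_i\le\rho/4$, every step length has polynomial bit size. ∎

### 3.2. The selection algorithm

Let $r\ge q$ be the available budget, and put

$$
\varepsilon=\frac{r-q+1}{r},\qquad\text{so that}\quad \varepsilon\le1,\quad \varepsilon r\ge1 .
$$

Algorithm 1 depends on three parameters, which will be found by enumeration.

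**Algorithm 1** (parameters $0<\alpha<\beta$ and $p\in\{0,\dots,q\}$).

1. Find a feasible $x$, with objective value within $1/8$ of the optimum, for
$$
\min\Big\{\sum_ix_i:\ x\in[0,1]^n,\ \ \sum_i(1-x_i)h_ia_ia_i^T\preceq\frac{8\beta}{\varepsilon}S\Big\}.
$$
Set $R=\{i:x_i>1/2\}$.

2. Find $v,y\ge0$, with $v$ supported in $R$, and $Z\succeq0$ such that, with $M=S(h_{R^c}+v)$,
$$
\begin{gathered}
M+S(y)\succeq\alpha S,\qquad M+\alpha Z\succeq\alpha S,\qquad S(v)\preceq\beta S,\qquad S(y)\preceq\beta S,\\
\operatorname{tr}(S^{-1}S(y))\le\beta q,\qquad \operatorname{tr}(S^{-1}Z)\le p+\varepsilon r/16 .
\end{gathered}
$$

3. Set $\mu=\min\{q\beta/\alpha,m\}$. If $\mu=m$, replace $y$ by $\alpha g$. Set $\theta=\min\{1,\varepsilon^2r/(256\mu)\}$.

4. Apply Lemma 3.1 to $M$ and $\theta y$, with $D=r+1-|R|$ and $\rho=\varepsilon/8$. Return $w=h_{R^c}+v+s+\beta g_R$.

Step 1 is analogous to spectral outlier removal in robust statistics [10]. In Step 2, the matrix $Z$ limits the number of directions in which $M$ is too small.

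**Theorem 3.2.** *There is a deterministic polynomial-time algorithm which, given $A,h,g$ and integers $1\le q<m$ and $r\ge q$, returns an $r$-update $w$ with*

$$
\kappa(w)\le C_0\Big(\frac{r}{r-q+1}\Big)^5\,\kappa_q\Big(1+\frac{\min\{q\kappa_q,m\}}{r}\Big),
$$

*where $C_0$ is an absolute constant. In particular, $\kappa(w)=O(\kappa_q+\kappa_q^2/t)$ for $r=tq$ with $t\ge2$, and $\kappa(w)=O(q^5\kappa_q^2)$ for $r=q$.*

*Proof.* If $r\ge n$, return $g$. Otherwise let $w^*$ be a $q$-update with $\kappa(w^*)\le\min\{2\kappa_q,\kappa(h)\}$, and let $T$ be the set of its modified entries. In the analysis we use coordinates in which $S=I$.

*The parameters.* Since $q<m$, some unit vector is orthogonal to all $a_i$ with $i\in T$. Its Rayleigh quotient for $S(w^*)$ lies in $[\gamma_{\min},\gamma_{\max}]$. Also $\kappa(w^*)\le\kappa(h)\le\gamma$. Hence there are powers of two $\alpha,\beta\in[\gamma_{\min}/(4\gamma),4\gamma\gamma_{\max}]$ with

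$$
2\alpha I\preceq S(w^*)\preceq\frac\beta2I,\qquad \beta/\alpha\le32\kappa_q . \tag{3.4}
$$

We run Algorithm 1, under a polynomial time limit, for all pairs of powers of two in this range and all $p$. Among the valid outputs we keep one whose condition number is smallest to within a factor of two. It suffices to analyze the run with (3.4) and $p=|T\setminus R|$.

*Step 1.* Define $x'$ by $x'_i=0$ for $i\notin T$ and $1-x_i'=(1-\varepsilon/8)(1-x_i)$ for $i\in T$. It is feasible, because $S(h_{T^c})\preceq\beta I$. Its objective value is at most $\sum_{i\in T}x_i+\varepsilon q/8$. Near-optimality of $x$ gives

$$
\sum_{i\notin T}x_i\le\frac{\varepsilon q}8+\frac18\le\frac{\varepsilon r}4 .
$$

Therefore $|R\setminus T|<\varepsilon r/2$, and

$$
D-p=r+1-|T|-|R\setminus T|>\varepsilon r/2 . \tag{3.5}
$$

Since $1-x_i\ge1/2$ outside $R$, we also have $S(h_{R^c})\preceq(16\beta/\varepsilon)I$.

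*Step 2.* To see that the system is feasible, take $v=w^*_R$ and $y=w^*_{T\setminus R}$. Then $M+S(y)\succeq S(w^*)$, and $S(y)$ has rank at most $p$. So $M$ has at most $p$ eigenvalues below $\alpha$. Let $Z$ be the corresponding spectral projector. By (3.4), all constraints hold.

Now add $\beta g_R/(4m)$ to $v$, $\beta g/(4m)$ to $y$, and $I/(32m)$ to $Z$. All constraints then hold with a margin of polynomial bit size. The feasible set is also bounded by a number of polynomial bit size. The same two properties hold in Step 1, where every point of $[0,1]^n$ near $(1,\dots,1)$ is feasible. The ellipsoid method therefore performs both steps in polynomial time [16].

*Steps 3 and 4.* From now on $M,y,Z$ denote the computed quantities. After Step 3,

$$
M+S(y)\succeq\alpha I,\qquad S(y)\preceq\beta I,\qquad \operatorname{tr}S(y)\le\alpha\mu .
$$

Put $W=\theta S(y)$, $N=M+W$ and $\lambda=\varepsilon\alpha/32$. Then $N\succeq\theta\alpha I$ and $\operatorname{tr}(W)/\lambda\le\varepsilon r/8$.

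A unit eigenvector $z$ of $M$ with eigenvalue below $\lambda$ satisfies $z^TZz\ge1-\varepsilon/32$. The number of such eigenvalues is thus at most

$$
\frac{p+\varepsilon r/16}{1-\varepsilon/32}\le p+\frac{\varepsilon r}8 .
$$

By Lemma 2.2, (3.5) and $D\le2r$, both $\operatorname{tr}(N^{-1}W)$ and the number of negative eigenvalues of $M-W$ are at most

$$
p+\varepsilon r/4<D-\varepsilon r/4\le(1-\rho)D .
$$

So Lemma 3.1 applies. The output is positive and differs from $h$ in at most $|R|+D-1=r$ entries. It satisfies

$$
\frac{\varepsilon^2\theta\alpha}{64\cdot260}I\preceq S(w)\preceq2M+W+\beta I\preceq\frac{36\beta}{\varepsilon}I .
$$

The result follows from the definition of $\theta$ and (3.4). ∎

## 4. Building an update from the seed factorization

Algorithm 1 costs more than a factorization of $S$. We now show that this cost can be avoided at the price of logarithmic factors.

The nesting of a packing routine inside matrix multiplicative weights [2], and the use of a homotopy, follow [17]. Randomized score estimation and sampling come from [24]. The potential in the next lemma has been used for outlier removal, for example in [11].

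Let $p$ now denote the smallest positive even integer with $p\ge\log_2m$. For nonzero $B\succeq0$, put $X(B)=B^p/\operatorname{tr}B^p$.

**Lemma 4.1.** *We have $\|B\|\le2\langle X(B),B\rangle$. If $0\preceq B'\preceq B$ and $\langle X(B),B'\rangle\le\frac12\langle X(B),B\rangle$, then $\operatorname{tr}B'^{\,p+1}\le\frac12\operatorname{tr}B^{p+1}$.*

*Proof.* The power mean inequality gives

$$
\frac{\operatorname{tr}B^{p+1}}{\operatorname{tr}B^p}\ge\Big(\frac{\operatorname{tr}B^{p+1}}m\Big)^{1/(p+1)}\ge\frac{\|B\|}2 .
$$

If $B'z=\lambda z$ and $\|z\|=1$, Jensen's inequality gives $z^TB^pz\ge(z^TBz)^p\ge\lambda^p$. Hence $\operatorname{tr}B'^{\,p+1}\le\operatorname{tr}(B^pB')$, which proves the second claim. ∎

**Theorem 4.2.** *Let $1\le q<m$, and let $\alpha,\beta>0$ be given such that some unknown $q$-update $w^*$ satisfies $\alpha S\preceq S(w^*)\preceq\beta S$. Put $K=\beta/\alpha$. Let $1\le t\le K$, $0<\delta<1$ and $\ell=\log(2nK\gamma/\delta)$.*

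*There is a randomized algorithm, in exact real arithmetic, which with probability at least $1-\delta$ returns an $O(tq\ell^3)$-update $w$ with*

$$
\kappa(w)=O(\ell^2K^2/t)
$$

*at the following cost:*

- *$(K\ell)^{O(1)}$ products with $A$ and $A^T$;*
- *$(K\ell)^{O(1)}$ solves, involving only $O(\ell)$ distinct matrices $S(w')$, where each $w'$ is an $O(tq\ell^3)$-update;*
- *$n(K\ell)^{O(1)}$ further operations.*

*Proof. Reduction to stages.* For $j=0,\dots,\lceil\log_2\gamma\rceil$, put $\tau_j=2^j\gamma_{\min}$ and $S_j=S(h+\tau_jg)$. The first of these matrices is within a factor of two of $S_{seed}$, consecutive ones are within a factor of two of each other, and the last is within a factor of two of a multiple of $S$.

The vector $w^j=(\alpha h+\tau_jw^*)/(\alpha+\tau_j)$ is a $q$-update, and

$$
\alpha_jS_j\preceq S(w^j)\preceq K\alpha_jS_j,\qquad \alpha_j=\frac{\alpha}{\alpha+\tau_j}.
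$$

So every $S_j$ satisfies the hypothesis with the same $K$. We treat these targets in order. Each stage builds a new update of $h$ and uses the previous output as a preconditioner. The first stage uses the seed.

It remains to describe one stage. We again write $S,g,\alpha,w^*$ for its data, and $T$ for the modified entries of $w^*$. We may assume that we can solve with a matrix $P$ satisfying $\omega S\preceq P\preceq\chi\omega S$, where $\omega$ and the integer $\chi=O(\ell^2K^2)$ are known. The symmetric operator

$$
\hat S^{-1}=\omega\sum_{j<\chi}(I-\omega P^{-1}S)^jP^{-1}
$$

satisfies $S\preceq\hat S\preceq2S$. We analyze the stage in coordinates where $\tilde S:=\alpha\hat S/2$ is the identity. With $K_1=2K$,

$$
I\preceq\alpha S\preceq2I,\qquad I\preceq S(w^*)\preceq K_1I .
$$

*Scores.* By *scores* of $X\succeq0$ we mean numbers $s_i$ with

$$
a_i^TXa_i\le s_i\le c\,a_i^TXa_i ,
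$$

where $c\ge1$ is a suitable absolute constant. Then $\langle X,S(v)\rangle\le s^Tv\le c\langle X,S(v)\rangle$ for all $v\ge0$.

Let $B=S(v)$, let $f$ be a polynomial, and put $\zeta=A\operatorname{diag}(\alpha g)^{1/2}\xi$ with $\xi$ standard Gaussian. The variable $a_i^Tf(B)\zeta$ is a centered Gaussian whose variance is within a factor of two of $a_i^Tf(B)^2a_i$. In the original coordinates it equals $a_i^Tf(\tilde S^{-1}S(v))\tilde S^{-1}\zeta$, so all $n$ values are computable with the permitted operations.

Averaging the squares of $O(\ell)$ independent samples gives scores of $f(B)^2$. Their sum with weights $\alpha g_i$ estimates $\operatorname{tr}f(B)^2$ within a constant factor. We thus obtain scores of $I$ and $X(B)$. We also obtain scores of

- $e^{-B}/\operatorname{tr}e^{-B}$, if $0\preceq B\preceq bI$, using degree $O(b+1)$;
- $B^{-1}$, if $0\prec aI\preceq B\preceq bI$, using degree $O((b/a)\log(2b/a))$.

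For these, let $f$ be the Taylor polynomial at $b$ of $e^{-x/2}$ or $x^{-1/2}$. The stated degrees give relative error at most $1/2$.

We shall compute $(K\ell)^{O(1)}$ sets of scores, each with fresh randomness. With a sufficiently large constant in the number of samples, all are correct with probability at least $1-\delta/2$. We assume this below.

*(i) Removing columns.* Start from $v=h$. While $v\ne0$ and the scores $s$ of $X(S(v))$ satisfy $s^Tv>2c^2K_1$, set to zero the $q$ entries with the largest values $s_iv_i$.

The new vector $v'$ satisfies $s^Tv'\le s^Tv_{T^c}\le cK_1$. By Lemma 4.1, each round at least halves $\operatorname{tr}S(v)^{p+1}$. Since $q<m$, we have $\lambda_{\min}(S(h))\le K_1$, and hence $\|S(h)\|\le2\gamma K_1$. Every round starts with $\|S(v)\|>K_1$. So there are at most $J=O(\ell^2)$ rounds.

Let $R$ be the removed set, and put $M=S(h_{R^c})$, $y^*=w^*_{T\cup R}$ and $q'=q(J+1)$. Then

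$$
\|M\|\le4c^2K_1,\quad M+S(y^*)\succeq I,\quad \|S(y^*)\|\le K_1,\quad \operatorname{rank}S(y^*)\le q' . \tag{4.1}
$$

In particular, $M$ has at most $q'$ eigenvalues below 1.

*(ii) A packing routine.* Given $d\ge0$ with $d^Ty^*\ge1/2$, we find $y\ge0$ such that

$$
d^Ty=1,\qquad \|S(y)\|\le\Lambda:=32c^2K_1J,\qquad \operatorname{tr}S(y)\le4cK_1q' . \tag{4.2}
$$

Let $\nu_i$ be scores of $I$. Start with $v_i=1/\nu_i$ if $d_i\ge\nu_i/(4cK_1q')$, and $v_i=0$ otherwise. Put $\mu=8cK_1J$. While the scores $s$ of $X(S(v))$ satisfy $s^Tv>2c\mu\,d^Tv$, set $v_i=0$ for every $i$ with $s_i>\mu d_i$.

The new vector satisfies $s^Tv'\le\mu d^Tv$, so Lemma 4.1 again shows that the potential is at least halved. As long as $v\neq0$, we have $1/c\le\|S(v)\|\le n$. There are therefore $O(\ell^2)$ rounds, whatever the value of $\mu$. We fix $J$ large enough to bound this number too.

By (4.1), the indices discarded at the start contribute at most $1/4$ to $d^Ty^*$. Those discarded in one round contribute at most $s^Ty^*/\mu\le1/(8J)$. The total is below $1/2$, so $v$ never vanishes.

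At termination, Lemma 4.1 gives $\|S(v)\|\le4c\mu\,d^Tv$. The initial selection gives $\operatorname{tr}S(v)\le4cK_1q'\,d^Tv$. Thus $y=v/(d^Tv)$ satisfies (4.2).

*(iii) Raising the small eigenvalues.* Put $k_0=\lceil16c\Lambda\log m\rceil$. For $k=1,\dots,k_0$, let

$$
B_k=\frac1{2\Lambda}\sum_{j<k}\big(M+S(y^j)\big),\qquad X_k=\frac{e^{-B_k}}{\operatorname{tr}e^{-B_k}},
$$

and compute scores $d$ of $X_k$. If $d^Th_{R^c}\ge1/2$, set $y^k=0$. Otherwise (4.1) gives $d^Ty^*\ge1/2$, and we take $y^k$ from (ii). In both cases, $\langle X_k,M+S(y^k)\rangle\ge1/(2c)$.

The increment $\Delta=B_{k+1}-B_k$ satisfies $0\preceq\Delta\preceq I$, so $e^{-\Delta}\preceq I-\Delta/2$. The Golden–Thompson inequality yields

$$
\operatorname{tr}e^{-B_{k+1}}\le\operatorname{tr}(e^{-B_k}e^{-\Delta})\le e^{-1/(8c\Lambda)}\operatorname{tr}e^{-B_k}.
$$

Hence $\lambda_{\min}(B_{k_0+1})\ge k_0/(8c\Lambda)-\log m\ge k_0/(16c\Lambda)$. The average $\bar y$ of the $y^k$ therefore satisfies $M+S(\bar y)\succeq I/(8c)$, as well as the last two bounds in (4.2).

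*(iv) Sampling.* Put $y=(t/K)\bar y$ and $N=M+S(y)$. By (iii) and Lemma 2.2,

$$
\frac{t}{8cK}I\preceq N\preceq2\Lambda I,\qquad \operatorname{tr}(N^{-1}S(y))\le q'+8ctq' .
$$

Compute scores $s$ of $N^{-1}$ and put $\pi_i=\min\{1,C\ell\,y_is_i\}$, with $C$ a large constant. Independently for each $i$, set $z_i=y_i/\pi_i$ with probability $\pi_i$, and $z_i=0$ otherwise.

The matrix $N^{-1/2}(S(z)-S(y))N^{-1/2}$ is a sum of independent centered terms. Their norms, and the norm of the sum of their second moments, are at most $1/(C\ell)$. By the matrix Bernstein inequality [25, Theorem 1.4], its norm exceeds $1/2$ with probability at most $2me^{-C\ell/10}$. By the scalar Chernoff bound, $z$ has $O(tq'\ell)$ nonzero entries except with probability $e^{-C\ell}$. Over all stages, these failure probabilities total at most $\delta/2$.

The stage returns $w=h_{R^c}+z+\alpha g_R$. This is an $O(tq\ell^3)$-update, and

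$$
\frac{t}{16cK}I\preceq S(w)\preceq(3\Lambda+2)I .
$$

These known bounds have ratio $O(\ell^2K^2/t)$, so $S(w)$ can serve as $P$ in the next stage. All loop lengths and polynomial degrees are $(K\ell)^{O(1)}$, which gives the stated cost. ∎

*Remark.* All matrices used for solves can be factorized from the seed with $O(tq\ell^4)$ rank-one modifications in total.

## 5. A matching lower bound

We show that the term $\kappa_q^2/t$ is unavoidable. In our instances, the seed is deficient in one direction, and all columns are almost orthogonal to that direction. A set of columns repairs the deficiency well only if its components in the other directions cancel, and such a set is hard to find.

### 5.1. Hiding a sparse dependency

We reduce from Label Cover, which is a standard source of hardness for sparse linear systems [1, 13]. Here we need a reduction with the exact dependence on $t$.

An instance is a bipartite graph with edge set $E$, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling $(a_v)$ of the vertices satisfies $e=(u,v)$ if $\pi_e(a_u)=a_v$. For every fixed $\eta>0$ there is a fixed alphabet for which it is NP-hard, on biregular graphs, to distinguish the following cases [3, 12, 23]:

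- **Yes:** some labeling satisfies every edge.
- **No:** every labeling satisfies at most $\eta|E|$ edges.

We may assume that the graph is regular. Indeed, replace each vertex by as many copies as there are vertices on the opposite side, and replace each edge by all edges between the corresponding copies. Choosing a random copy of each vertex shows that the optimal fraction is unchanged. By repeating edges, we may also assume that the common degree $D$ is a perfect square.

**Lemma 5.1.** *Fix an integer $t\ge1$ and let $\eta=1/(256t^2)$. From a Label Cover instance one can construct in polynomial time an integer $q$ and a rational matrix $B$, with columns $b_i$, having the following properties.*

- *In the Yes case, some set $T$ of $q$ columns satisfies $\sum_{i\in T}b_i=0$ and $\sum_{i\in T}b_ib_i^T\preceq3I$.*
- *In the No case, for every set $T$ of at most $tq$ columns there is a vector $y$ with $b_i^Ty=1$ for all $i\in T$ and $\|y\|^2\le256tq$.*

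*Proof.* Let $q$ be the number of vertices, so that $|E|=qD/2$. Index the columns by pairs $(v,a)$ of a vertex and a label. Write $z(v)=\sum_az_{v,a}$ and $\bar z=q^{-1}\sum_vz(v)$. Define $Bz$ to have the entries

$$
z(v)-\bar z\quad\text{for each vertex }v,
$$

$$
\frac1{\sqrt D}\Big(\sum_{a:\,\pi_e(a)=b}z_{u,a}-z_{v,b}\Big)\quad\text{for each }e=(u,v)\in E,\ b\in\Sigma .
$$

In the Yes case, let $T=\{(v,a_v)\}$ for a satisfying labeling. If $z$ is supported in $T$, then

$$
\|Bz\|^2=\sum_v(z(v)-\bar z)^2+\frac1D\sum_{(u,v)\in E}(z(u)-z(v))^2\le3\|z\|^2 .
$$

This expression vanishes at the indicator vector of $T$. Both claims follow.

In the No case, we prove that every $z$ with at most $tq$ nonzero entries satisfies

$$
\|Bz\|^2\ge\frac{(\sum_iz_i)^2}{256tq}. \tag{5.1}
$$

By homogeneity we may take $\bar z=1$, so that the right-hand side is $q/(256t)$. We may also assume that $\sum_v(z(v)-1)^2\le q/32$, since otherwise (5.1) holds.

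Let $\mathcal L_v=\{a:z_{v,a}\ne0\}$. Call $v$ *good* if $z(v)\ge1/2$ and $|\mathcal L_v|\le8t$. Each condition fails for at most $q/8$ vertices. By regularity, at least $|E|/2$ edges have two good endpoints.

Label each good vertex uniformly at random from its list. An edge $e=(u,v)$ with good endpoints and $\pi_e(\mathcal L_u)\cap\mathcal L_v\ne\emptyset$ is satisfied with probability at least $1/(64t^2)$. There are thus at most $64t^2\eta|E|=|E|/4$ such edges.

Consequently, at least $qD/8$ edges have good endpoints and $\pi_e(\mathcal L_u)\cap\mathcal L_v=\emptyset$. Each of them contributes to $\|Bz\|^2$ at least

$$
\frac1D\sum_{b\in\mathcal L_v}z_{v,b}^2\ge\frac{z(v)^2}{8tD}\ge\frac1{32tD}.
$$

This proves (5.1).

For $|T|\le tq$ and $z$ supported in $T$, (5.1) shows that $Bz\mapsto\sum_iz_i$ is a well-defined linear functional on the span of these columns, of norm at most $\sqrt{256tq}$. Let $y$ represent it. ∎

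### 5.2. Hardness of column selection

**Theorem 5.2.** *Fix an integer $t\ge1$. For every integer $K\ge4t$, it is NP-hard to distinguish instances $(A,h,g,q)$, with $q<m$, of the following two types.*

*(a) There is a $q$-update $w$, with $w_i\in\{h_i,g_i\}$ for all $i$, such that $\kappa(w)\le40K$.*

*(b) For every submatrix $\bar A$ of at most $tq$ columns of $A$, and every symmetric $C$ with $P=S_{seed}+\bar AC\bar A^T\succ0$,*

$$
\frac{\lambda_{\max}(P^{-1}S)}{\lambda_{\min}(P^{-1}S)}\ge\frac{K^2}{1034\,t}.
$$

*The reduction takes time polynomial in $K$ and in the size of the Label Cover instance.*

*Proof.* Take $B$ and $q$ from Lemma 5.1, and let $k$ be the number of rows of $B$. Choose a perfect square $L\in[Kq,4Kq]$. Put $K_0=L/q\in[K,4K]$ and $r=tq\le L/4$.

Let $m=(k+2)L$, and split the coordinates into blocks $0,\dots,k+1$ of length $L$. Let $f_j$ be the unit vector with entries $L^{-1/2}$ on block $j$ and zero elsewhere. For each column of $B$, define

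$$
a_i=L^{-1/2}f_0+\sum_{j=1}^kB_{ji}f_j .
$$

Put $F=\sum_i\|a_i\|^2$, $\Omega=1+K_0F$ and $\zeta=1/(K_0(1+F))$. The columns of $A$ and their weights are as follows.

| Columns | Seed weight | New weight |
|---|---|---|
| The vectors $a_i$ above | $\zeta$ | $K_0$ |
| $e_a-e_b$, for $a<b$ in block 0 | $1/L$ | $1/L$ |
| $e_a$, in block 0 | $\zeta$ | $\Omega$ |
| $e_a$, in blocks $1,\dots,k$ | $1$ | $\Omega$ |
| $e_a$, in block $k+1$ | $K_0$ | $\Omega$ |

All data are rational. The difference columns contribute $I-f_0f_0^T$ on block 0. Hence

$$
\Omega I\preceq S\preceq2\Omega I,\qquad S_{seed}=S_0+E_0,\qquad 0\preceq E_0\preceq I/K_0 .
$$

Here $E_0$ collects the terms with weight $\zeta$. The matrix $S_0$ equals $I-f_0f_0^T$ on block 0, $I$ on blocks $1,\dots,k$, and $K_0I$ on block $k+1$. In particular, condition numbers relative to $S$ and to $I$ differ by a factor of at most two.

*Yes case.* Give the columns $a_i$, $i\in T$, their new weight $K_0$. Since $\sum_{i\in T}b_i=0$, the cross terms cancel, and

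$$
K_0\sum_{i\in T}a_ia_i^T=f_0f_0^T+Y,\qquad 0\preceq Y\preceq3K_0I .
$$

Therefore $I\preceq S(w)\preceq5K_0I$, and $\kappa(w)\le10K_0\le40K$.

*No case.* Fix $\bar A$. Call a coordinate *pinned* if it lies in the support of a column $e_a$ or $e_a-e_b$ of $\bar A$. At most $2r\le L/2$ coordinates are pinned.

Let $\tilde f_j$ be constant on the unpinned coordinates of block $j$ and zero elsewhere, with $f_j^T\tilde f_j=1$. Then

$$
1\le\|\tilde f_j\|^2\le\frac L{L-2r}\le1+\frac{4r}L\le2 .
$$

Apply Lemma 5.1 to the set of indices $i$ for which a column $a_i$ of the first type occurs in $\bar A$. With the resulting $y$, put

$$
x=\tilde f_0-L^{-1/2}\sum_{j=1}^ky_j\tilde f_j .
$$

For these indices, $a_i^Tx=L^{-1/2}(1-b_i^Ty)=0$. Since $x$ also vanishes on the pinned coordinates, $\bar A^Tx=0$. Moreover, $\|x\|\ge1$ and

$$
x^TS_0x\le\frac{4r}L+\frac{2\|y\|^2}L\le\frac{516\,t}{K_0}.
$$

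Thus $\lambda_{\min}(P)\le517t/K_0$. Likewise, $\bar A^T\tilde f_{k+1}=0$ gives $\lambda_{\max}(P)\ge K_0$. The condition number relative to $S$ is therefore at least $K_0^2/(1034t)$. ∎

**Corollary 5.3.** *Assume P ≠ NP, and fix an integer $t\ge1$. No polynomial-time algorithm that returns $tq$-updates has either of the following guarantees:*

*(i) for some fixed integer $K\ge1$, $\kappa(w)\le10^{-8}(K+K^2/t)$ on all instances with $\kappa_q\le K$;*

*(ii) for some fixed $\delta\in(0,1)$, $\kappa(w)\le m^{1-\delta}\kappa_q$ on all instances.*

*Proof.* The condition number of an output can be estimated within a factor of two in polynomial time.

For (i) with $K\ge160t$, apply Theorem 5.2 with $\lfloor K/40\rfloor\ge K/80$ in place of $K$. Instances of type (a) have $\kappa_q\le K$, and the guarantee would separate them from those of type (b).

If $K<160t$, then $K+K^2/t\le161K$. Take $A=I$, $q=1$ and $g=(1,\dots,1)$, and let $h$ have $t+1$ entries equal to 1 and $t+1$ entries equal to $K$. Then $\kappa_q=\kappa_{tq}=K$, so the guarantee fails.

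For (ii), the ratio of the two bounds in Theorem 5.2 is $K/(41360t)$, while $m\le4(k+2)qK$. Take $K=(10^6t(k+2)q)^{\lceil1/\delta\rceil}$. The reduction remains polynomial, and the ratio exceeds $4m^{1-\delta}$. ∎

*Remark.* The good update in Theorem 5.2(a) has the form used in [7], with selected weights replaced by their current values. Part (b) excludes even corrections with negative weights or a full middle matrix. Corollary 5.3(ii) also nearly matches Theorem 3.2, which gives approximation ratio $O(m)$ for $t\ge2$.

## 6. Conclusion

We have determined how well the columns of a low-rank update can be chosen in polynomial time. For every fixed $t\ge2$, the best worst-case guarantee with $tq$ columns is $\Theta(\kappa_q+\kappa_q^2/t)$, unless P = NP. When an attainable spectral interval is known, this tradeoff can be reached up to logarithmic factors from the seed factorization alone.

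The lower bound concerns condition numbers and general constraint matrices. It does not bound Krylov iteration counts from below, and it does not cover special classes such as network matrices. We do not claim that the exponent 5 in Theorem 3.2 is optimal. The constants and logarithmic factors in Section 4 have not been optimized, and the practical performance of that procedure remains to be tested.
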